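# Which Classes Save Tests in Few Rounds? Online Learnability and a Fibonacci Exponent in Learning-based Group Testing

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Group testing saves queries when few items are defective. The note *Learning-based Group Testing and Histogram Query* [1] replaces sparsity by side information: the $n$ labels come from a known hypothesis class $\mathcal H$. Its scheme learns from the labels recovered so far and then group tests for its own errors. For fixed VC dimension, it uses $\tilde O(n^{1/r})$ tests in $r$ rounds. In a single round it saves nothing, because nothing has been learned yet.

We ask **which classes beat the exponent $1/r$, and by how much.** We study noiseless, exact recovery, where a test may ask whether a set contains a 1 or whether it contains a 0. The class and $r$ are fixed while $n$ grows, and computation is unrestricted.

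- A class can be recovered with $o(n^{1/r})$ tests in $r$ rounds if and only if it is online learnable, that is, its Littlestone dimension $L$ is finite.
- For fixed $r$ and large $L$, the worst exponent among classes of Littlestone dimension at most $L$ is
$$\frac{1}{r+2^{-\Theta(\sqrt{L\log L})}}.$$
- Suppose that a finite team of online learners always has a member making at most $D\ge1$ mistakes. The supremum of the one-round exponents of such classes is exactly $1-1/F_{D+1}$, where $F_i$ is the $i$-th Fibonacci number. These values are $0,\frac12,\frac23,\frac45,\frac78,\frac{12}{13},\dots$

With unlimited rounds, $O(\log n)$ of these tests suffice for every fixed VC class [2]. The few-round bounds for general set systems in [3, 4] depend on the size of the largest positive set, which here may be linear in $n$.

The closest structural results concern stable graphs [5, 6, 7]. Their partitions into nearly homogeneous sets can be turned into designs with some power saving, so the existence of a saving should be credited to that theory. However, that saving is governed by the *dual* Littlestone dimension, which can be exponential in $L$. Our contribution is the better saving above, the matching converse, and the exact Fibonacci exponent. One splitting step in Section 2.1 adapts the irreducibility idea of [8].

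## 2 Main Results

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ with $\mathcal X$ infinite. A dataset is a known finite set $X\subseteq\mathcal X$, labeled by an unknown $h\in\mathcal H$. The test $(T,b)$ is positive if some item of $T\subseteq X$ has label $b$. The scheme of [1] needs both values of $b$, since its errors among predicted positives are zeros. Corollary 6 treats ordinary tests, which have $b=1$.

Let $Q_r(\mathcal H,n)$ be the least number of tests with which a deterministic $r$-round algorithm recovers all labels, in the worst case over $|X|\le n$ and $h$. Put
$$\alpha_r(\mathcal H)=\limsup_{n\to\infty}\frac{\log Q_r(\mathcal H,n)}{\log n}.$$
Up to constant factors, our converse bounds also hold for randomized algorithms that succeed with probability $2/3$ on every target. Hidden constants may depend on $\mathcal H$ and $r$ unless they are called absolute, and $\tilde O$ hides powers of $\log n$.

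A deterministic online learner maps each sequence of labeled examples to a prediction in $\{0,1\}^{\mathcal X}$. The Littlestone dimension $\operatorname{Ldim}\mathcal H$ is the best mistake bound of such a learner [9], and $\operatorname{Ldim}\emptyset=-1$. A *team* of learners has bound $D$ if, on every sequence labeled by a member of $\mathcal H$, some learner in the team makes at most $D$ mistakes. We use four known facts.

- **(F1)** If $\operatorname{Ldim}V\le\ell$ and $\ell\ge0$, then $V$ has a *center* $p$: for every $y$, the class $\{h\in V:h(y)\ne p(y)\}$ has dimension at most $\ell-1$ [9].
- **(F2)** If a team of $K$ learners has bound $D$, then $\operatorname{Ldim}\mathcal H\le3(D+\log_2K)$ [10].
- **(F3)** If $p_1,\dots,p_N$ shatter no $k$ points, then $(p_1(y),\dots,p_N(y))$ takes at most $(N+1)^{2^k}$ values. This is Assouad's duality bound [11] combined with the Sauer–Shelah lemma.
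- **(F4)** If $\operatorname{Ldim}\mathcal H=\infty$, then for every $n$ there are points $x_1,\dots,x_n$ and hypotheses $h_0,\dots,h_n$ with $h_j(x_i)=1$ exactly when $i\le j$ [12].

In achievability proofs we restrict $\mathcal H$ to $X$, so $\log|\mathcal H|=O(\log n)$ by the Sauer–Shelah lemma. A set $T$, called a *pool*, *covers* $(h,x)$ if $x\in T$ and $h$ is constant on $T\setminus\{x\}$.

**Lemma 1 (Pools)** *Each pool $T$ can be given $O(\log n)$ tests such that, whenever $T$ covers $(h,x)$, every labeling with the same answers as $h$ agrees with $h$ on $T$.*

**Proof.** Give the items distinct binary names. For each position and bit value, test the corresponding part of $T$ with both labels. For some $b$, no item of $T\setminus\{x\}$ has label $b$ under $h$. Each such item lies in a part that excludes $x$, and the $b$-test of that part is negative. This determines the labels on $T\setminus\{x\}$. A $b$-test containing $x$ then determines the label of $x$. ■

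### 2.1 Non-adaptive Query for Online Learnable Classes

**Theorem 2 (Non-adaptive Achievability)** *There is an absolute constant $c_1$ such that, if $\operatorname{Ldim}\mathcal H\le L$ and $L\ge2$, then*
$$Q_1(\mathcal H,n)=O\big(n^{\gamma/(\gamma+1)}\log n\big)\qquad\text{for some }1\le\gamma\le2^{c_1\sqrt{L\log L}}.$$

**Proof.** Fix $k\ge1$ and let $\lambda=\lceil\ln(n|\mathcal H|)\rceil+1$. Define $\gamma_0=0$ and
$$\gamma_j=(3k+2)\gamma_{j-1}+3k^22^k+3k+1,$$
so that $\gamma_j\le2^k(5k)^{j+1}$. We prove the following by induction on $j$.

*Claim. Let $q\ge6k\lambda$ be an integer, $Y\subseteq X$, and $\mathcal G\subseteq\mathcal H$ with $\operatorname{Ldim}\mathcal G<jk$. Then at most $|Y|/q+q^{\gamma_j}$ pools cover $\mathcal G\times Y$.*

For $j=0$ the class is empty. Let $j\ge1$ and $\ell=jk-1$. Call $h$ *flat* on a block $Z\subseteq Y$ if it differs from a constant on at most $|Z|/q^2$ items of $Z$. Every block has two properties.

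(a) At most $5\lambda(|Z|/q^2+1)$ pools cover all $(h,x)$ with $x\in Z$ and $h$ flat on $Z$. Indeed, a random subset of $Z$ of rate $\rho=1/(2|Z|/q^2+2)$ covers a given pair with probability at least $\rho/2$. Take $\lceil2\lambda/\rho\rceil$ such subsets and use a union bound.

(b) There are at most $q^3$ items of $Z$ on which every non-flat $h$ takes both values. Indeed, $\lambda q^2$ random items work with positive probability.

Call a labeling of $k$ items *deep* if the members of $\mathcal G$ that agree with it form a class of dimension at most $\ell-k$. Applying (F1) $k$ times shows that every set of $k$ items has a deep labeling. Hence the functions that extend no deep labeling shatter no $k$ items.

Put $M=q^{3k2^k}$. We perform $k$ refinement steps. After $i$ steps the following will hold:

- $Y$ is partitioned into at most $M^i$ blocks.
- Each block lists at most $q^{3i}$ subclasses of $\mathcal G$, each of dimension at most $\ell-i$.
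- If $(h,x)$ is not yet covered, then $h$ belongs to a class listed by the block of $x$.

Initially the only block is $Y$, and it lists $\mathcal G$. A step applies Algorithm 1 to each block.

**Algorithm 1** Refinement of a block $Z$ after $i<k$ steps

1. Take a center $p_V$ of each listed class $V$, using the bound $\ell-i$.
2. If $p_V$ extends a deep labeling, replace $V$ by $k+1$ subclasses: the one agreeing with that labeling and, for each of its items, the one disagreeing with $p_V$ there. Otherwise call $V$ *active*.
3. Split $Z$ according to the values of the active centers.
4. For each new block $Z'$, output the pools in (a). Its list consists of the subclasses from line 2 and the classes $\{h\in V:h(y)\ne p_V(y)\}$, where $V$ is active and $y$ ranges over the set given by (b) for $Z'$.

By (F3), line 3 creates at most $M$ blocks. Each listed class is replaced by at most $q^3$ classes of dimension at most $\ell-i-1$. An active center is constant on $Z'$, so a non-flat member of its class disagrees with it at an item from (b). Thus the invariant is preserved.

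The $k$ steps output at most $5k\lambda(|Y|/q^2+M^k)$ pools. The remaining classes have dimension less than $(j-1)k$. Apply the induction hypothesis to each class and its block, with $q^{3k+2}$ in place of $q$. This uses at most
$$|Y|/q^2+M^kq^{3k+(3k+2)\gamma_{j-1}}$$
further pools. Since $q\ge5k\lambda+1$, the claim follows.

Now take $k=\lceil\sqrt{L\log L}\rceil$, $j=\lfloor L/k\rfloor+1$ and $\gamma=\gamma_j$. Then
$$\log_2\gamma\le k+(L/k+2)\log_2(5k)=O(\sqrt{L\log L}),$$
with an absolute constant. For large $n$, the claim applies with $q=\lceil n^{1/(\gamma+1)}\rceil$. Lemma 1 turns the resulting cover of $\mathcal H\times X$ into the required design. ■

### 2.2 Adaptive Query

We now use Theorem 2 to label a larger first sample than individual testing could afford. The later rounds reduce the remaining error, as in [1], using random designs like those of [3].

**Theorem 3 (Achievability in $r$ Rounds)** *Under the assumptions of Theorem 2, every fixed $r\ge1$ satisfies $Q_r(\mathcal H,n)=\tilde O\big(n^{1/(r+1/\gamma)}\big)$.*

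**Proof.** Let $t=n^{1/(r+1/\gamma)}$. By random sampling, some set of $O(t^{1+1/\gamma}\log n)$ items contains a disagreement of every two hypotheses at Hamming distance at least $t^{r-1}$. Recover its labels with $\tilde O(t)$ tests by Theorem 2. The consistent hypotheses now have diameter less than $t^{r-1}$.

Suppose their diameter is less than $\Delta$, where $\Delta\ge1$, and fix one of them, $g$. Choose $b$ uniformly, and let $T$ be a random subset of $g^{-1}(1-b)$ of rate $1/(4\Delta)$. Consider consistent hypotheses $h,h'$ at distance at least $\Delta/t$. At most $2\Delta$ items have $h\ne g$ or $h'\ne g$. The test $(T,b)$ separates $h$ from $h'$ if $T$ contains exactly one of these items and $h\ne h'$ there. This has probability at least $1/(16t)$.

By a union bound, some $O(t\log n)$ tests separate all such pairs, reducing the diameter below $\Delta/t$. After $r-1$ such rounds the diameter is less than 1. ■

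**Theorem 4 (Converse without Online Learnability)** *If $\operatorname{Ldim}\mathcal H=\infty$, then $Q_r(\mathcal H,n)\ge(n+1)^{1/r}-1$. In particular, $Q_1(\mathcal H,n)=n$.*

**Proof.** Use the thresholds in (F4). The answer to any test is monotone in $j$, so a round of at most $Q$ tests has at most $Q+1$ outcomes. There are therefore at most $(Q+1)^r$ transcripts for $n+1$ targets. With a fixed random seed, the same count bounds the average success probability by $(Q+1)^r/(n+1)$. ■

**Corollary 5** *For each fixed $r$, $Q_r(\mathcal H,n)=o(n^{1/r})$ if and only if $\operatorname{Ldim}\mathcal H<\infty$.*

Let $\operatorname{co}(\mathcal H)$ be the supremum of the sizes of finite sets on which $\mathcal H$ realizes every labeling with exactly one zero.

**Corollary 6 (Ordinary Tests)** *If only tests $(T,1)$ are allowed, then $o(n^{1/r})$ tests suffice in $r$ rounds if and only if both $\operatorname{Ldim}\mathcal H$ and $\operatorname{co}(\mathcal H)$ are finite.*

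**Proof.** Given $T$, take a minimal $Z\subseteq T$ such that every hypothesis equal to 1 on $Z$ is equal to 1 on $T$. By minimality, $|Z|\le\operatorname{co}(\mathcal H)$. Testing the items of $Z$ individually answers $(T,0)$ in the same round. So Corollary 5 applies when $\operatorname{co}(\mathcal H)$ is finite.

If it is infinite, take $n$ items on which all labelings with one zero are realized. On these labelings, ordinary tests of two or more items are always positive. Hence $n-1$ tests are needed, as observed in [3]. ■

### 2.3 Converse Bound for Online Learnable Classes

Our hard classes come from a tree of random sets. Fix a depth $d$ and take a rooted tree with $N_i$ nodes at level $i$, where nodes of the same level have equally many children. For each node $u$ of level $i\ge1$, form $A_u\subseteq[m]$ by including each point independently with probability $1/q_i$. The root has the empty set. Let $H_u$ be the union of the sets on the path to $u$, including $A_u$. For a leaf $v$, let $B_v=A_v\setminus H_{\operatorname{parent}(v)}$. We identify sets with their indicator functions.

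We let $m\to\infty$, with integers $m^{\Omega(1)}\le q_1\le\dots\le q_d\le m^{1-\Omega(1)}$ and $N_d\le m^{O(1)}$. In the constructions using this tree, $\lambda=\lceil\ln^2m\rceil$.

Let $u$ have level $j<l$. A *clue list* for $(u,l)$ consists of at most $d+2$ distinct points $y_c$, each with a level $i_c\in(j,l]$. A level-$l$ descendant of $u$ *fits* the list if each $y_c$ lies in the level-$i_c$ set on its path. The list is *$\eta$-strong* if
$$\frac{N_l}{N_{j'}}\prod_{c:\,i_c>j'}\frac1{q_{i_c}}\le\eta\qquad\text{for all }j\le j'<l.$$

**Lemma 7 (Random Trees)** *Let $R$ be a constant with $\eta^RN_dm^{d+2}\to0$. With probability $1-o(1)$, all of the following hold.*

1. *Every node $u$ of level $i\ge1$ has $|A_u|\le2m/q_i$. Every leaf $v$ has $|B_v|\ge m/(2q_d)$ and $|H_v|\le m/2$.*
2. *If $i\ge1$ and $|T|\ge\lambda q_i$, fewer than $\lambda q_i$ nodes $u$ of level $i$ have $|A_u\cap T|\le1$.*
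3. *Below a node of level $j<d$, each point belongs to $A_v$ for at most $\lambda\max\{1,N_d/(N_jq_d)\}$ leaves $v$.*
4. *Fewer than $R$ nodes fit any $\eta$-strong clue list.*

**Proof.** Parts 1 and 3 follow from Chernoff bounds and a union bound.

For part 2, it suffices to consider $|T|=\lambda q_i$. Each node has $|A_u\cap T|\le1$ with probability at most $e^{-\lambda/2}$, independently of the others. The failure probability at level $i$ is at most $(mN_ie^{-\lambda/2})^{\lambda q_i}=o(1)$.

For part 4, count ordered $R$-tuples of distinct fitting nodes, adding one node at a time. The new path leaves the subtree formed by $u$ and the previous paths at one of at most $Rd$ nodes, say at level $j'$. There are at most $N_l/N_{j'}$ choices for its endpoint. The clues of level greater than $j'$ concern sets that have not been used before. The expected number of tuples is therefore at most $(Rd\eta)^R$. Take a union bound over the $O(N_dm^{d+2})$ choices of $u$, $l$ and the list. ■

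We describe teams by giving one learner a bounded string of advice. The team has one member for each possible string.

**Theorem 8 (Converse in Terms of Littlestone Dimension)** *There is an absolute constant $c_2>0$ such that, for every $r$ and every $L\ge L_0(r)$, some class with $\operatorname{Ldim}\mathcal H\le L$ has*
$$\alpha_r(\mathcal H)\ge\frac1{r+2^{-c_2\sqrt{L\log L}}}.$$

**Proof.** Fix $d\ge\max\{2,r\}$ and let $q$ be a large integer. Put
$$q_i=q^{d^{i-1}}\ \ (1\le i\le d+1),\qquad m=q_{d+1},\qquad N_i=q_iq_{i+1}=q_i^{d+1}\ \ (1\le i\le d).$$
Fix a tree satisfying Lemma 7 with $\eta=1/q$ and $R=(d+5)d^d$.

The items are the points of $[m]^r$. Given a leaf $v$ and $a\in[m]^r$ with $a_1\notin H_v$, let $Z_i$ be the cylinder of items whose first $i$ coordinates agree with $a$. Define $g_0(z)=H_v(z_1)$, and obtain $g_i$ from $g_{i-1}$ by flipping all labels in $Z_i$. The class contains $g_0,\dots,g_r$ for all $(v,a)$.

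*Dimension.* The learner keeps a node $u$ on the target's path, initially the root. It also keeps some recorded points of $H_v$ and some known cylinders. It predicts whether $z_1$ is recorded or in $H_u$, flipping this prediction once for each known cylinder containing $z$.

At a mistake on $z$, the advice gives one of two explanations. The first is that $z$ lies in a still unknown cylinder $Z_i$ of the target, which is thereby identified. The second is that $z_1$ is a new point of the level-$i$ set on the target's path, below $u$. The learner then records $z_1$ with level $i$.

Once $d+2$ points have been recorded with level $i$, they form a $(1/q)$-strong list below the root. A further piece of advice in $[R]$ names the correct level-$i$ node, which becomes $u$.

There are at most $D'=d(d+2)+r$ mistakes and at most $(d+r)^{D'}R^d$ advice strings. Neither bound depends on $q$. Take the disjoint union of the constructions over all large $q$, extending each hypothesis by zero. The initial prediction is zero, so the first mistake also identifies the component, and the same team bound holds. By (F2), the union has Littlestone dimension $O(d^2\log d)$, with an absolute constant.

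*Number of tests.* Consider a deterministic algorithm with at most $Q$ tests. Choose $v$ uniformly and then $a$ uniformly subject to $a_1\notin H_v$. Run the algorithm with round $i$ answered according to $g_{i-1}$, truncating each round at $Q$ tests if necessary.

Call a round-$i$ test on $T$ *exposed* if $T$ meets $Z_i$ and $g_{i-1}$ is constant on $T\setminus Z_i$. An unexposed test has the same answer under all of $g_{i-1},\dots,g_r$. So if no test is exposed, the algorithm has the same transcript on $g_{r-1}$ and $g_r$.

Consider a first-round test, and let $T'$ be its projection to the first coordinate. If it is exposed, then $a_1\in T'$, and either $T'\setminus H_v=\{a_1\}$ or $T'\cap H_v=\emptyset$. The first case has probability at most $2/m$. If $|T'|<\lambda q$, the second has probability at most $2\lambda q/m$. Otherwise $\lambda q_i\le|T'|<\lambda q_{i+1}$ for some $1\le i\le d$, and part 2 bounds its probability by
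$$\frac{\lambda q_i}{N_i}\cdot\frac{2\lambda q_{i+1}}m=\frac{2\lambda^2}m.$$

For $i\ge2$, condition on $v,a_1,\dots,a_{i-2}$, which determine the tests of round $i$. The cylinder $Z_{i-1}$ is uniform among at least $m/2$ disjoint candidates. The labeling $g_{i-1}$ has one value on $Z_{i-1}$ and the opposite value on all other candidates. An exposed test must therefore satisfy one of two conditions:

- $\emptyset\ne T\cap Z_{i-1}\subseteq Z_i$, which has probability at most $1/m$;
- $Z_{i-1}$ is the only candidate that meets $T$, which has probability at most $2/m$.

Thus the two distinct targets have the same transcript except with probability $O(Q\lambda^2q/m)$. Averaging over the seed extends this to randomized algorithms. Success probability $2/3$ requires $Q=\Omega(m/(q\lambda^2))$.

As $n=m^r$, this gives
$$\alpha_r\ge\frac{1-d^{-d}}{r}=\frac1{r+r/(d^d-1)}.$$
We can take $d=\Theta(\sqrt{L/\log L})$ while keeping the dimension at most $L$. Then $d\log d=\Theta(\sqrt{L\log L})$, and $r\le d$ for large $L$. ■

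### 2.4 The Exact Non-adaptive Exponent

Define the *rank* of $\mathcal H$ to be the least $D$ for which some finite team has bound $D$. It is a relative of Bhaskar's thicket density [7]. The rank is at most the Littlestone dimension, and by (F2) the two are finite together. Write $F_0=0$, $F_1=1$ and $F_{i+2}=F_{i+1}+F_i$.

**Theorem 9 (Fibonacci Achievability)** *If $\mathcal H$ has rank at most $D$, where $D\ge1$, then*
$$Q_1(\mathcal H,n)=O\big(n^{1-1/F_{D+1}}\log^4n\big).$$

The recurrence arises because one pool can be tailored to many sibling clusters of hypotheses at once. Its usefulness then depends on three consecutive levels of a hierarchy.

**Proof.** Fix a team of $K$ learners with bound $D$. Put $d=D-1$ and $q=n^{1/F_{d+2}}$. Let $\Omega$ be any nonempty set of ordered pairs $(h,h')$ of distinct hypotheses. We find $O(\log n)$ tests that separate an $\Omega(q/(n\log^2n))$ fraction of its pairs. Repeating this on the unseparated pairs $O((n/q)\log^3n)$ times proves the theorem.

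For each pair, fix an item $x$ with $h(x)\ne h'(x)$. We say that the pair *deviates* from $p$ at $y$ if $h(y)\ne p(y)$.

*Clusters.* A learner is *alive* after a sequence $\sigma$ if it has made at most $D$ mistakes on it. A *cluster* is a nonempty set $C\subseteq\Omega$ with a sequence $\sigma_C$ satisfying two conditions:

- The first hypothesis of every pair in $C$ is consistent with $\sigma_C$.
- After $\sigma_C$, at every item, fewer than half of the pairs deviate from the prediction of any alive learner.

Some learner is alive, and all alive learners predict the same function $p_C$, the majority vote.

A nonempty set satisfying the first condition can be *settled* into a cluster. While at least half of its pairs deviate from some alive learner at some item, keep those pairs and append that item with their label. Every example that we append, here or below, is a mistake of an alive learner. Our sequences therefore have length at most $K(D+1)$, and settling retains at least a fraction $\theta=2^{-K(D+1)}$.

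To form the children of a cluster $C$, repeatedly choose an item $y$ at which the most remaining pairs deviate from $p_C$. Remove those pairs as a piece, with sequence $\sigma_C$ followed by $(y,1-p_C(y))$. When no deviations remain, any remaining pairs form a *last piece*, with sequence $\sigma_C$. Settle every piece to obtain the children. A last piece is already a cluster, and all its pairs have $h=p_C$.

Fix an item $y$, and let $a_j$ count the pairs of the $j$-th piece that deviate from $p_C$ at $y$. By the greedy choice, that piece has size at least $a_j+a_{j+1}+\cdots$. Comparison with the harmonic series gives
$$\sum_{C'\text{ child of }C}\frac{|\{\text{pairs of }C'\text{ deviating from }p_C\text{ at }y\}|}{|C'|}\le\Lambda:=\frac{1+\ln|\Omega|}{\theta}=O(\log n).\tag{1}$$
For a child $C'$, let $A_{C'}=\{y:p_{C'}(y)\ne p_C(y)\}$. If $y\in A_{C'}$, the term of $C'$ in (1) exceeds $1/2$. Hence
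$$\text{each item lies in }A_{C'}\text{ for at most }2\Lambda\text{ children }C'\text{ of }C.\tag{2}$$

*Typical pairs.* Settle $\Omega$, starting from the empty sequence, to get $C_0$. Take children down to level $d$. Add a copy $C_{-1}$ of $C_0$ whose only child is $C_0$. Put $w(C)=|C|/|C_0|$.

At least $\theta^d|C_0|$ pairs survive to level $d$. A survivor has a chain $C_{-1}\supseteq\dots\supseteq C_d$, with weights $w_i$ and predictions $p_i$. Let $e_i$ be the number of items where it deviates from $p_i$, and let $e_i'$ count those that lie in $A_{C_i}$. For $0\le i<d$, summing (1) over items and clusters, and using (2) for the second inequality, gives
$$\sum_{\text{survivors}}e_i\frac{w_i}{w_{i+1}}\le\Lambda n|C_0|,\qquad\sum_{\text{survivors}}e_i'\frac{w_{i-1}}{w_{i+1}}\le2\Lambda^2n|C_0|.$$
Put $\kappa=8D\theta^{-d}$. By Markov's inequality, at least half of the survivors satisfy
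$$e_i\le\kappa\Lambda n\frac{w_{i+1}}{w_i},\qquad e_i'\le\kappa\Lambda^2n\frac{w_{i+1}}{w_{i-1}}\qquad\text{for all }0\le i<d.\tag{3}$$
Call these pairs *typical*. They are a constant fraction of $\Omega$.

Set $\beta_i=q^{1-F_{i+2}}$ for $-1\le i\le d$. Then
$$\beta_{-1}=\beta_0=1,\qquad\beta_{i-1}\beta_i=q\beta_{i+1},\qquad\beta_d=q/n.$$
We give a bounded number of random experiments, each producing $O(\log n)$ tests. Each typical pair will be separated by one of them with probability $\Omega(q/(n\Lambda^2))$. Running all the experiments then gives the required tests. To *draw* a cluster of a given level means to choose $C$ with probability $w(C)$, doing nothing with the remaining probability.

*Case 1: $w_d\ge\beta_d$.* Draw a cluster $C$ of level $d$. It is the pair's own cluster with probability at least $q/n$. Suppose that it is, and write $p=p_C$.

Make the two tests $(p^{-1}(1-b),b)$. These separate the pair if $h=p$, which holds if its chain contains a last piece. Also test the items of $\sigma_C$ individually. These tests separate the pair if $h'$ is inconsistent with $\sigma_C$.

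In the remaining situation, both hypotheses belong to the class $\mathcal G$ consistent with $\sigma_C$. Moreover, each of the $d$ descents appended a mistake of all alive learners, so every learner has made at least $D-1$ mistakes.

At any item $y$, at most $K$ members of $\mathcal G$ differ from $p$. To see this, append $(y,1-p(y))$, after which every learner has made at least $D$ mistakes. Then present all items in a fixed order. For each such hypothesis, some learner makes no further mistake, and that learner determines the hypothesis.

Mark each member of $\mathcal G$ independently with probability $1/2$. For each $b$, test $(T_b,b)$, where $T_b$ consists of the items at which $p$ and all marked hypotheses equal $1-b$. Exactly one of $h,h'$ agrees with $p$ at $x$. With probability at least $2^{-K-1}$, that one is marked and no hypothesis differing from $p$ at $x$ is marked. The test with $b=1-p(x)$ then separates the pair.

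*Case 2: $w_d<\beta_d$.* Let $i\ge0$ be least with $w_{i+1}<\beta_{i+1}$. Then $w_i\ge\beta_i$ and $w_{i-1}\ge\beta_{i-1}$, so (3) gives
$$e_i\le E_i:=\kappa\Lambda n\beta_{i-1}/q,\qquad e_i'\le E_i':=\kappa\Lambda^2n\beta_i/q.$$
Both bounds are at least 1. By Lemma 1, it suffices to cover $(h,x)$ with a pool. We use two experiments for each $i$.

The first handles $x\in A_{C_i}$. Draw a level-$i$ cluster $C$ and a uniform bit $c$. Take a random subset of $A_C\cap p_C^{-1}(c)$ of rate $1/(2E_i')$. With probability at least $\beta_i/(8E_i')$, we have $C=C_i$, and the pool contains $x$ and no other item at which $h\ne p_i$. It then covers $(h,x)$.

The second handles $x\notin A_{C_i}$. Draw a level-$(i-1)$ cluster $P$ and a uniform bit $c$. Mark each child of $P$ independently with probability $1/(4\Lambda)$, and set
$$Z=p_P^{-1}(c)\setminus\bigcup_{C\text{ marked}}A_C.$$
By (2), with probability at least $\beta_{i-1}/(16\Lambda)$ we have $P=C_{i-1}$, the child $C_i$ is marked, and $x\in Z$. In that event $p_i$ is constant on $Z$. A random subset of $Z$ of rate $1/(2E_i)$ then covers $(h,x)$ with probability at least $1/(4E_i)$.

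Both experiments succeed with probability $\Omega(q/(n\Lambda^2))$, as required. ■

**Theorem 10 (Fibonacci Converse)** *For every $D\ge2$ and $\varepsilon>0$, some class of rank at most $D$ has $\alpha_1(\mathcal H)\ge1-1/F_{D+1}-\varepsilon$.*

**Proof.** Let $d=D-1$, fix an integer $k\ge2$, and let $s$ be a large integer. Put
$$q=s^k,\qquad q_i=q^{F_i}\ \ (0\le i\le d),\qquad m=q^{F_{d+2}}.$$
Give each node of level $i-1$ exactly $q_i/s$ children. Then
$$N_i=q^{F_{i+2}-1}/s^i,\qquad m/q_d=q^{F_{d+1}}.$$
Fix a tree satisfying Lemma 7 with $\eta=1/s$ and a sufficiently large constant $R=R(d,k)$. The class on $[m]$ consists of $H_v$ and $H_v\setminus\{x\}$, for all leaves $v$ and all $x\in B_v$.

*Rank.* The learner keeps a node $u$ on the target's path, of level $j$, and a list of clues with levels greater than $j$. Initially $u$ is the root and the list is empty. It predicts 1 on $H_u$ and on the clues, except at the deleted point once that point has been seen. So it makes at most one false positive.

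A false negative is a new point of $H_v\setminus H_u$. The advice gives the level of a set on the path containing it, and the point becomes a clue. We maintain the invariant
$$\text{for every }l\in(j,d],\text{ fewer than }l-j\text{ clues have level at most }l.$$

If a new clue violates the invariant, take the largest $l$ for which the count has become $l-j$. For each $j'\in[j,l)$, at least $l-j'$ clues have levels in $(j',l]$. Since the $q_i$ are nondecreasing, the product of $q_{i_c}$ over these clues is at least $q_{j'+1}\cdots q_l$. This product is at least $sN_l/N_{j'}$.

The $l-j$ clues of level at most $l$ therefore form a $(1/s)$-strong list. Advice in $[R]$ names the correct level-$l$ node. The learner moves there and discards these clues. The maximality of $l$ restores the invariant.

The number of false negatives always equals $j$ plus the number of clues, so it is at most $d$. Thus at most $(dR)^d$ learners form a team with bound $D$. The initial prediction is zero, so, as in Theorem 8, the disjoint union over all large $s$ also has rank at most $D$.

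*Number of tests.* There are at least $N_dm/(2q_d)$ pairs $(v,x)$ with $x\in B_v$. We show that any one test separates $H_v$ from $H_v\setminus\{x\}$ for only $O(\lambda^3q^{F_{d+1}})$ of them.

A test $(T,1)$ does so only if $T\cap H_v=\{x\}$. If $|T|\ge\lambda q_d$, part 2 of Lemma 7 allows at most $\lambda q_d$ pairs. Otherwise let $i<d$ be the largest positive index with $|T|\ge\lambda q_i$, or $i=0$ if there is none. There are at most $\lambda q_i$ choices for the level-$i$ ancestor of $v$, and at most $\lambda q_{i+1}$ choices for $x$. Part 3 then leaves at most $\lambda q_{i+1}\cdots q_{d-1}$ choices for $v$. The product is $\lambda^3q^{F_{d+1}}$, because
$$F_i+F_{i+1}+\sum_{j=i+1}^{d-1}F_j=F_{d+1}.$$

A test $(T,0)$ separates the pair only if $x\in T\subseteq H_v$. Since $F_{i+2}\le3F_i$ for $i\ge1$, any three points assigned to level $i$ form a $(1/s)$-strong list below the root. Hence any three points lie together in $O(1)$ of the sets $A_u$.

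Build a list of nodes, starting with the root. For each listed $u$ with $|T\setminus H_u|>2d$, fix $2d+1$ points of $T\setminus H_u$, and list every descendant whose set contains three of them. The list has size $O(1)$.

Given a separated pair $(v,x)$, let $u$ be the deepest listed node on the path to $v$. Then $|T\setminus H_u|\le2d$, since otherwise three of the fixed points would lie in one deeper set on that path. The pairs with $u=v$ number $O(m/q_d)$ by part 1. If $u\ne v$, then $x\in T\setminus H_u$. There are $O(1)$ such points in total, and by part 3 each belongs to at most $\lambda q_1\cdots q_{d-1}\le\lambda q^{F_{d+1}}$ leaf sets. This proves the bound for both kinds of test.

Each test thus separates an $O(\lambda^3/N_d)$ fraction of the pairs. An algorithm with success probability $2/3$ must separate each pair with probability at least $1/3$, so it needs $\Omega(N_d/\lambda^3)$ tests. Finally,
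$$\frac{\log N_d}{\log m}=1-\frac{1+d/k}{F_{D+1}},$$
and we may take $k$ as large as we wish. ■

**Corollary 11** *For every $D\ge1$,*
$$\sup\{\alpha_1(\mathcal H):\mathcal H\text{ has rank at most }D\}=1-\frac1{F_{D+1}}.$$

**Remark 12** These are bounds on the number of tests. We do not give efficient constructions or decoders, and the constants depend strongly on $L$, $D$ and the team size. We also do not determine whether the supremum in Corollary 11 is attained, or the exact exponent in terms of rank for $r\ge2$.
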